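# Receding Horizon Consensus in General Linear Multi-agent Systems: Which Forecasts of the Neighbors Work for All Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unconstrained distributed receding horizon control (RHC) of stabilizable and detectable linear agents on a fixed digraph. Each agent receives only its neighbors' current outputs and tracks a forecast of them, produced by scalar linear time-invariant filters. We show that one number $\kappa$, attached to the forecast, decides consensus for all agent dynamics and weights at once, except in the boundary case $\kappa\rho=1$. Here $\rho$ is the second largest eigenvalue modulus of the averaging matrix. If $\kappa\rho<1$ and the horizons are long, identical agents always reach consensus, and nonidentical agents follow any polynomial or sinusoidal leader motion that they can generate and that the forecast predicts exactly. If $\kappa\rho>1$, some network of identical agents diverges for all long horizons. A forecast that propagates a finite-dimensional observer state and is exact on ramps has $\kappa=\infty$. Nevertheless, exact forecasts with $\kappa\rho<1$ exist whenever $\rho<1$. Among forecasts that are exact on polynomials of degree $d\ge1$ and look $bn+O(1)$ steps back to predict $n$ steps ahead, the infimum of $\kappa$ is the Chebyshev value $T_d(1+2/b)$. The critical look-back ratio is therefore asymptotic to $2d^2/(1-\rho)$ as $\rho\to1$.

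## I. INTRODUCTION

An agent running RHC must assume something about what its neighbors will do over the prediction horizon. Li and Yan [1] proposed the cheapest assumption: each agent hears its neighbors' states once per step and treats them as constant. They derived the protocol for general linear dynamics and reduced consensus to a simultaneous stabilization condition, to be checked for each model, weight and graph. Their underlying question was how the RHC design and the topology together determine consensus.

One line of work answers this question for simple dynamics. Single and double integrators are treated in [2]. For first-order agents, the use of neighbor information is examined in [3], and consensus with frozen neighbor samples on undirected graphs is proved in [4].

Another line handles general dynamics, often with constraints, by adding communication or global design. Predicted trajectories are transmitted in [5], [6], and states of reference generators in [7]. The cost in [8] is built from the Laplacian, and the consensus equilibrium is optimized jointly in [9].

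A frozen forecast is wrong as soon as the group moves. To follow a moving leader with the communication of [1], agents must extrapolate. Extrapolation is known to be dangerous: Grandmont [10] found that it destabilizes economic equilibria, and high-order linear consensus is fragile in large networks [11]. To our knowledge, it has not been determined which forecasts make local optimization produce consensus. This paper does so for scalar linear time-invariant forecasts and unconstrained linear-quadratic agents with long horizons. There are two main contributions.

- **A sharp threshold that involves no agent model.** The forecast enters through an index $\kappa$ and the graph through $\rho$. All agent models succeed if $\kappa\rho<1$, and some model fails if $\kappa\rho>1$ (Theorem 2). A forecast gives consensus for all models on all graphs with $\rho<1$ if and only if $\kappa\le1$ (Corollary 2).
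- **A solution of the resulting design problem.** Given the leader's class of motions and a bound $\rho<1$, one forecast serves all followers able to generate the motion, whatever their dynamics and weights. It can be independent of the graph exactly when the motions are bounded (Theorem 3). For polynomial motions we find the critical amount of history (Theorem 4).

Section II formulates the problem and Section III derives the protocol. Section IV contains the consensus analysis, Section V gives two examples, and Section VI concludes.

The following notation is used. The unit circle is $\mathbb T$, the conjugate transpose is $(\cdot)^*$, and $\|x\|_P^2=x^*Px$. The Chebyshev polynomial of degree $d$ is $T_d$. A *stable filter* is a function $f(z)=\sum_{l\ge0}f_lz^{-l}$ analytic in $|z|>r_0$ for some $r_0<1$. It acts on signals by $(fs)(k)=\sum_lf_ls(k-l)$, and $\|f\|_\infty=\max_{\mathbb T}\|f\|=\sup_{|z|\ge1}\|f(z)\|$. A *polynomial filter* is a polynomial in $1/z$.

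## II. PROBLEM FORMULATION

There are $M\ge2$ agents
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k)\in\mathbb R^p,\tag{1}$$
with $(A_i,B_i)$ stabilizable and $(C_i,A_i)$ detectable. The digraph is given by a row-stochastic matrix $W=[w_{ij}]$, where $w_{ij}>0$ means that agent $i$ hears agent $j$. Let $\rho$ be the largest modulus among the eigenvalues of $W$ after one copy of the eigenvalue $1$ is deleted. A spanning tree and a positive diagonal ensure $\rho<1$.

We also consider graphs *with a leader*. Then $w_{11}=1$, and agent 1 does not optimize but emits a prescribed signal $s$. In this case $\rho$ is the spectral radius of the follower block $W_f=[w_{ij}]_{i,j\ge2}$. Thus $\rho<1$ exactly when the leader reaches every follower, and $\rho>0$ exactly when the followers' graph has a cycle.

*Consensus* means $x_i(k)-x_j(k)\to0$ for all $i,j$ and all initial states. *Output consensus* is defined in the same way with $y$.

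The motions of interest form the class
$$\mathcal S=\mathcal S(\Lambda,d)=\Big\{s(k)=\sum_{\lambda\in\Lambda}\lambda^kq_\lambda(k),\ k\in\mathbb Z:\ \deg q_\lambda\le d\Big\}.$$
Here $\Lambda\subset\mathbb T$ is finite, nonempty and closed under conjugation, and the $q_\lambda$ are vector polynomials. An agent *can generate* $s$ if $s(k)=CA^k\xi$ for some $\xi$ and all $k\ge0$. This is the usual internal model requirement [12].

**Definition 1.** A *forecast* is a sequence $\Phi=(\Phi_n)_{n\ge1}$ of scalar stable filters with real coefficients that grows subexponentially: for every $\gamma>1$ there are $c$ and $r_0<1$ such that all $\Phi_n$ are analytic and satisfy $|\Phi_n(z)|\le c\gamma^n$ in $|z|>r_0$. The prediction of $y(k+n)$ made at time $k$ is $(\Phi_ny)(k)$.

The forecast is *exact* on $\mathcal S$ if $(\Phi_ns)(k)=s(k+n)$ for all $s\in\mathcal S$. Equivalently,
$$\Phi_n(z)=z^n+O\big((z-\lambda)^{d+1}\big)\qquad(\lambda\in\Lambda,\ n\ge1).\tag{2}$$

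The frozen forecast of [1] is $\Phi_n=1$. The constant-velocity forecast is $\Phi_n=1+n(1-z^{-1})$. In the network, the filters start with $y_j(k)=0$ for $k<0$.

For a stable filter $H=\sum_{n\ge1}H_nz^{-n}$, possibly complex or matrix valued, write
$$\Phi[H](z)=\sum_{n\ge1}H_n^*\,\Phi_n(z).$$

**Definition 2.** The *index* of the forecast is
$$\kappa=\sup\big\{\|\Phi[h]\|_\infty:\ h\text{ a complex scalar polynomial filter},\ h(\infty)=0,\ \|h\|_\infty\le1\big\}.$$
It may be infinite. We set $\kappa\rho=0$ when $\rho=0$.

Part (a) of the next lemma is the classical duality between the disc algebra and Cauchy transforms [13].

**Lemma 1.**

(a) The index is the least constant such that every $z\in\mathbb T$ admits a complex measure $\nu_z$ on $\mathbb T$, of total variation at most $\kappa$, with
$$\Phi_n(z)=\int\zeta^n\,d\nu_z(\zeta)\qquad(n\ge1).\tag{3}$$
Consequently $\|\Phi[H]\|_\infty\le\kappa\|H\|_\infty$ for matrix-valued $H$ as well.

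(b) The index is subadditive in $\Phi$, and $\sup_n\|\Phi_n\|_\infty\le\kappa\le\sum_n\|\Phi_n\|_\infty$.

(c) Let $c_j,\phi_j$ be finitely many real stable filters with $\|\phi_j\|_\infty\le1$. Then $\Phi_n=\sum_jc_j\phi_j^n$ is a forecast with $\kappa\le\sum_j\|c_j\|_\infty$.

*Proof.* On $\mathbb T$ we have $\overline{h(\zeta)}=\sum\bar h_n\zeta^n$. The Hahn–Banach and Riesz theorems, applied to $\bar h\mapsto\Phi[h](z)$, give (3). Conversely, (3) gives $\Phi[H](z)=\int H^*d\nu_z$. This proves (a). For (b), use the triangle inequality, the test function $h=z^{-n}$, and $|h_n|\le\|h\|_\infty$. For (c), the maximum principle gives $|\sum\bar h_n\phi_j(z)^n|\le\|h\|_\infty$, and the growth condition follows from the continuity of $\phi_j$ near $\mathbb T$. ∎

## III. DISTRIBUTED RHC BASED CONSENSUS PROTOCOL

### A. Distributed RHC Scheme

Agent $i$ has an input weight $R_i>0$, a terminal weight $Q_i\ge0$ and a horizon $N=N_i$. *Identical* agents share the model, the weights and the horizon.

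**Problem 1.** At time $k$, minimize
$$\sum_{n=0}^{N-1}\|\hat u_n\|_{R_i}^2+\sum_jw_{ij}\Big(\sum_{n=1}^{N-1}\|C_i\hat x_n-(\Phi_ny_j)(k)\|^2+\|C_i\hat x_N-(\Phi_Ny_j)(k)\|_{Q_i}^2\Big)$$
subject to $\hat x_{n+1}=A_i\hat x_n+B_i\hat u_n$ and $\hat x_0=x_i(k)$. Apply $u_i(k)=\hat u_0$.

*Remark 1.* The scheme of [1] with a common state weight is the case $\Phi_n=1$, with $C_i$ the square root of that weight and $I-W$ the normalized Laplacian. Every forecast needs the same communication, namely one current output per link and step.

### B. Specific Consensus Protocol

Drop the index $i$ and put $r=\sum_jw_{ij}y_j$. We use a standard fact [14]. Under stabilizability and detectability, the equations
$$S=R+B^*PB,\qquad K=S^{-1}B^*PA,\qquad F=A-BK,\qquad P=C^*C+A^*PF\tag{4}$$
have a unique solution $P\ge0$, the matrix $F$ is Schur, and the associated Riccati recursion converges to $P$ from every positive semidefinite matrix. Define
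$$H(z)=C(zI-F)^{-1}BS^{-1/2}.$$

**Theorem 1.** Problem 1 generates a protocol $u=-K_{(N)}x+G_{(N)}r$, where $G_{(N)}$ is a stable filter. As $N\to\infty$,
$$K_{(N)}\to K,\qquad G_{(N)}\to G=S^{-1/2}\Phi[H],$$
the latter uniformly in some region $|z|>r_0$ with $r_0<1$. Under the limiting protocol, the transfer function from $r$ to $y$ is
$$L=H\,\Phi[H],\qquad\text{and}\qquad\|L\|_\infty\le\kappa.\tag{5}$$

*Proof.* Replacing each $y_j$ by $r$ changes the cost by a constant. By dynamic programming, the cost-to-go at stage $n$ is $\|x\|_{P_n}^2-2\operatorname{Re}g_n^*x$ plus a constant. Here $P_N=C^*QC$, and $S_n,K_n,F_n,P_n$ are given by (4) with $P_{n+1}$ on the right. Moreover,
$$g_N=C^*Q\,\Phi_Nr,\qquad g_n=C^*\Phi_nr+F_n^*g_{n+1},\qquad\hat u_0=-K_0x+S_0^{-1}B^*g_1.$$
Hence $K_{(N)}=K_0$ and
$$G_{(N)}=S_0^{-1}B^*\Big(\sum_{n=1}^{N-1}F_1^*\cdots F_{n-1}^*C^*\Phi_n+F_1^*\cdots F_{N-1}^*C^*Q\,\Phi_N\Big).$$

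The matrix $F_n$ depends only on $N-n$ and tends to $F$ as $N-n\to\infty$. In a suitable norm, all but a bounded number of the factors therefore have norm at most some $\alpha<1$. So the products are $O(\alpha^n)$ uniformly in $N$. Take $\gamma<1/\alpha$ in Definition 1. Dominated convergence gives the limit $G$, and $L=C(zI-F)^{-1}BG=H\Phi[H]$.

For $u=-Kx+S^{-1/2}v$, completing the square in (4) gives
$$\|Ax+Bu\|_P^2-\|x\|_P^2+\|Cx\|^2+\|u\|_R^2=\|v\|^2.\tag{6}$$
The transfer function from $v$ to $y$ is $H$. Summing (6) from the zero state shows $\|H\|_\infty\le1$, and Lemma 1(a) gives (5). ∎

Identity (6) is the known link between the linear-quadratic regulator and normalized coprime factors [15]. We call the limiting protocol the case $N=\infty$. The phrase *for long horizons* means for $N=\infty$ and for all finite $N$ above a bound that may depend on the agent, the forecast and the graph.

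Theorem 1 also holds for agents with complex matrices. Such an agent is a real agent with twice as many coordinates, whose transfer function is similar to $\operatorname{diag}(L(z),\overline{L(\bar z)})$.

*Remark 2.* For the forecasts of Lemma 1(c),
$$G=S^{-1}B^*\sum_jc_j\phi_j(I-\phi_jF^*)^{-1}C^*.\tag{7}$$
When the $c_j$ and $\phi_j$ are rational, the controller is thus finite dimensional even for $N=\infty$.

## IV. CONSENSUS ANALYSIS

We first establish the threshold. We then design forecasts for general motions and optimize them for polynomial motions.

### A. Necessary and Sufficient Conditions

**Theorem 2.** Fix a graph, a forecast and a class $\mathcal S$.

(a) If $\kappa\rho<1$ and there is no leader, identical agents reach consensus exponentially for long horizons, whatever their model and weights.

(b) Suppose that $\kappa\rho<1$, that the forecast is exact on $\mathcal S$, and that a leader emits $s\in\mathcal S$. Then arbitrary, possibly nonidentical, followers that can generate $s$ satisfy $y_i-s\to0$ and $u_i\to0$ exponentially for long horizons.

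(c) If $\kappa\rho>1$, there is a controllable agent whose identical copies, with any terminal weight and for long horizons, satisfy
$$\limsup_{k\to\infty}\ \max_{i,j}\|y_i(k)-y_j(k)\|^{1/k}>1$$
from some initial state. This holds with or without a leader. The agent can be chosen with $p=2$ and able to generate every $\mathbb R^2$-valued signal in $\mathcal S$. Alternatively, it can be chosen with $C$ invertible, as in [1].

Parts (a) and (b) are small-gain consequences of (5). Part (c) does not follow from the usual converse of the small-gain theorem, because the same $H$ occurs in both factors of $L$. Two lemmas are needed. The first separates the two occurrences, using a standard peak function construction.

**Lemma 2.** Let $\mu\ne0$ and $\kappa|\mu|>1$. There are a point $z_1$ with $|z_1|>1$ and a scalar polynomial filter $h$ with $h(\infty)=0$ and $\|h\|_\infty<1$ such that
$$\mu\,h(z_1)\,\Phi[h](z_1)=1.$$

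*Proof.* It suffices to find $z_0\in\mathbb T$ and polynomial filters $f,g$, vanishing at $\infty$, such that
$$f(z_0)=0,\qquad|f|+|g|<1\text{ on }\mathbb T,\qquad|\mu g(z_0)|\big(|\Phi[f](z_0)|-|\Phi[g](z_0)|\big)>1.\tag{8}$$
Indeed, put $h_\theta=f+e^{\mathrm i\theta}g$. Then $\|h_\theta\|_\infty<1$ and
$$\mu h_\theta(z_0)\Phi[h_\theta](z_0)=\mu g(z_0)\big(e^{\mathrm i\theta}\Phi[f](z_0)+\Phi[g](z_0)\big).$$
As $\theta$ runs over $[0,2\pi]$, this curve stays outside the closed unit disc and winds once around it. By continuity the same is true with $z_1=(1+\epsilon)z_0$ in place of $z_0$, for small $\epsilon>0$. That curve meets the ray $(1,\infty)$ at some value $t$. Dividing the corresponding $h_\theta$ by $\sqrt t$ gives the claim.

*Case $\kappa=\infty$.* Choose a test function $h_0$ in Definition 2 and $z_0\in\mathbb T$ with $|\Phi[h_0](z_0)|>2\|\Phi_1\|_\infty+16/|\mu|$. Then
$$f=\tfrac14\big(h_0-h_0(z_0)z_0/z\big),\qquad g=1/(4z)$$
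satisfy (8).

*Case $\kappa<\infty$.* Choose $\beta<1$ and a test function $h_0$ with $\|h_0\|_\infty\le\beta$ such that $\beta|\mu\Phi[h_0]|>1$ on an arc of $\mathbb T$. By (3) and dominated convergence,
$$\nu_z(\{z\})=\lim_{m\to\infty}\frac1m\sum_{n=1}^mz^{-n}\Phi_n(z).$$
These averages are bounded by $\kappa$. Each of their Fourier coefficients tends to zero, since $z^{-n}\Phi_n$ contains only powers $z^{-l}$ with $l\ge n$. Thus $\nu_z(\{z\})=0$ for almost every $z$. Fix such a point $z_0$ in the arc.

Choose $\alpha\in(0,1)$ with $\cos(\alpha\pi/4)>\beta$, and let
$$q_m(z)=\frac1{1+m(1-z_0/z)^\alpha}.$$
This function is continuous on $1\le|z|\le\infty$, analytic inside that region, and equal to $1$ at $z_0$. When $|\arg w|\le\alpha\pi/2$ we have $|1+w|\ge(1+|w|)\cos(\alpha\pi/4)$. Therefore
$$|q_m|+|1-q_m|\le1/\cos(\alpha\pi/4)<1/\beta.$$
Also $q_m\to0$ on $\mathbb T\setminus\{z_0\}$, so $\int|q_m|\,d|\nu_{z_0}|\to0$.

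Uniform approximation now gives a polynomial filter $q$ with $q(z_0)=1$, with $|q|+|1-q|<1/\beta$ on $\mathbb T$, and with $\int|q|\,d|\nu_{z_0}|$ as small as desired. Put $f=(1-q)h_0$ and $g=\beta q/z$. By (3), $\Phi[f](z_0)$ is arbitrarily close to $\Phi[h_0](z_0)$, and $\Phi[g](z_0)$ is arbitrarily small. Since $|g(z_0)|=\beta$, (8) holds. ∎

The second lemma produces an agent with a prescribed optimal response.

**Lemma 3.** Let $\tilde H$ and $D$ be rational stable filters, with $D$ square, such that
$$\tilde H(\infty)=0,\qquad\tilde H^*\tilde H+D^*D=I\text{ on }\mathbb T,\qquad\det D(z)\ne0\text{ for }1<|z|\le\infty.$$
Then there is a controllable and detectable agent with $R=I$ and $L=\tilde H\,\Phi[\tilde H]$. It is real if the filters are real. If $v\in\mathcal S$ and $Dv=0$, it can generate $\tilde Hv$.

*Proof.* Take a minimal realization of $v\mapsto(y,u)=(\tilde Hv,Dv)$:
$$x(k+1)=Fx+B_0v,\qquad y=Cx,\qquad u=-Kx+D_0v.$$
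Here $F$ is Schur and $D_0$ is invertible. Put $B=B_0D_0^{-1}$ and $A=F+BK$. Then $x(k+1)=Ax+Bu$, and $(A,B)$ is controllable.

Suppose $A\xi=\lambda\xi$, $C\xi=0$ and $|\lambda|\ge1$. For $v=D_0^{-1}K\xi$ we get $\xi=(\lambda I-F)^{-1}B_0v$, hence $\tilde H(\lambda)v=0$ and $D(\lambda)v=0$. The hypotheses force $v=0$, so $\xi=0$. The agent is detectable.

Let $\|x\|_P^2$ be the total energy of $(y,u)$ from the state $x$ with $v=0$. Apply Parseval's identity to an input that starts from the zero state and is switched off at time $m$:
$$\sum_{k<m}\|v(k)\|^2=\sum_{k<m}\big(\|y(k)\|^2+\|u(k)\|^2\big)+\|x(m)\|_P^2.$$
Subtract consecutive identities. Since every state is reachable, for all $x,u$ we obtain
$$\|Ax+Bu\|_P^2+\|Cx\|^2+\|u\|^2=\|x\|_P^2+\|D_0^{-1}(u+Kx)\|^2.$$
So $P$ and $K$ solve (4), with $S^{-1}=D_0D_0^*$. Hence $H=\tilde HU$ with $U=D_0^{-1}S^{-1/2}$ unitary, and $U$ cancels in (5).

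Finally, the response to a two-sided input $v\in\mathcal S$ with $Dv=0$ is a trajectory with $u=0$ and $y=\tilde Hv$. ∎

*Proof of Theorem 2.* Write $F_{(N)}=A-BK_{(N)}$ and $L_{(N)}=C(zI-F_{(N)})^{-1}BG_{(N)}$. By Theorem 1, $F_{(N)}$ is Schur for long horizons and $\|L_{(N)}-L\|_\infty\to0$. In (a) and (b) we may therefore assume that every agent has $\|L_{(N)}\|_\infty\le\kappa'$, where $\kappa'\rho<1$.

(a) Let $V$ map $(a_1,\dots,a_M)$ to $(a_i-a_1)_{i\ge2}$. Then $VW=W'V$, where $W'$ has spectral radius $\rho$. The disagreement $e=(V\otimes I)y$ satisfies
$$e=(W'\otimes L_{(N)})e+e^0,$$
with $e^0$ exponentially decaying. The matrix $I-W'\otimes L_{(N)}(z)$ is invertible for $1\le|z|\le\infty$, so its inverse is a stable filter. Thus $e$ decays exponentially. So does $(V\otimes I)x$, because $F_{(N)}$ is Schur.

(b) Let $s(k)=C_iA_i^k\xi_i$. Suppose for a moment that agent $i$ is in the state $A_i^k\xi_i$ and that its filters are fed with the two-sided signal $s$. By exactness the zero input has zero cost, so
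$$-K_{(N)}A_i^k\xi_i+(G_{(N)}s)(k)=0.$$
By Theorem 1 this identity passes to $N=\infty$. Subtract it from the actual protocol. The missing past of $s$ contributes an exponentially decaying term. Hence the errors $e_i=y_i-s$ on $k\ge0$ satisfy
$$e_i=L_{i,(N_i)}\sum_{j\ge2}w_{ij}e_j+e_i^0,$$
with $e_i^0$ exponentially decaying.

Let $\eta$ be a null vector of $I-\operatorname{diag}(L_{i,(N_i)}(z))(W_f\otimes I)$ with $|z|\ge1$. The vector $a=(\|\eta_i\|)_i$ satisfies $0\le a\le\kappa'W_fa$ entrywise, and iterating gives $a=0$. As in (a), the errors decay exponentially. So do $x_i-A_i^k\xi_i$ and $u_i$.

(c) *Construction of the agent.* Take an eigenvalue $\mu$ of $W'$ with $|\mu|=\rho$, and take $h,z_1$ from Lemma 2. By the Fejér–Riesz theorem there is a polynomial filter $g$, without zeros in $1\le|z|\le\infty$, with $|g|^2=1-|h|^2$ on $\mathbb T$. Let $m$ bound the degrees of $h$ and $g$. Let $h^\#,g^\#$ be the polynomial filters equal to $z^{-m}\bar h$ and $z^{-m}\bar g$ on $\mathbb T$. Put
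$$\eta=\epsilon\prod_{\lambda\in\Lambda}(1-\lambda/z)^{d+1},\tag{9}$$
with $\epsilon>0$ so small that $\|\eta\|_\infty<1$. Let $\psi_0$ be the Fejér–Riesz factor of $1-|\eta|^2$, without zeros in $|z|\ge1$ and with $\psi_0(\infty)>0$. Define
$$\psi=\frac{\psi_0}{z}\,\frac{z-z_1}{\bar z_1z-1},\qquad\tilde H=\begin{bmatrix}h&\psi g^\#\end{bmatrix},\qquad D=\begin{bmatrix}g&-\psi h^\#\\0&\eta\end{bmatrix}.$$

The two columns of $\tilde H$ stacked on $D$ are orthonormal on $\mathbb T$, and $\det D=g\eta$. So Lemma 3 gives a complex agent with scalar output. Since $\psi(z_1)=0$, it has $\mu L(z_1)=1$.

For scalar $\sigma\in\mathcal S$, the signal $v=(\psi h^\#\sigma,\ g\sigma)$ satisfies $Dv=0$ and $\tilde Hv=\psi z^{-m}\sigma$. The filter $\psi z^{-m}$ does not vanish on $\Lambda$, so it maps $\mathcal S$ onto itself. The agent therefore generates every scalar signal in $\mathcal S$. From now on, regard it as a real agent with $p=2$.

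*Divergence.* Let
$$\Delta_{(N)}(z)=zI-F_{(N)}-\mu BG_{(N)}(z)C.$$
For $N=\infty$ its determinant is $\det(zI-F)\det(I-\mu L(z))$, which vanishes at $z_1$ but not identically. By Hurwitz's theorem, $\det\Delta_{(N)}$ has a zero in $|z|>1$ for long horizons.

Choose a row vector $\ell\ne0$ with $\ell W=\mu\ell$ and $\sum_i\ell_i=0$. The signal $\xi=\sum_i\ell_ix_i$ has $z$-transform $z\Delta_{(N)}(z)^{-1}\xi(0)$. For a suitable $\xi(0)$ this has a pole in $|z|>1$, so $\limsup\|\xi(k)\|^{1/k}>1$. The same holds for $C\xi$, since $C\xi$ drives $\xi$ through a stable system. The real or the imaginary part of the initial state then gives the claim.

A leader with $s=0$ behaves as a copy of the agent started at rest. Since $\ell$ has a nonzero follower entry, $\xi(0)$ can still be chosen freely. Other leader signals are covered by superposition.

Finally, $\Delta_{(\infty)}$ depends on $C$ only through $C^*C$. It does so continuously, by the implicit function theorem applied to (4). Replace $C$ by $(C^*C+\delta I)^{1/2}$ with $\delta>0$ small. The unstable zero persists, and the same argument applies. ∎

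On a graph with a leader, call a forecast *universal for $\mathcal S$* if, with $N=\infty$, the outputs converge to $s$ for every $p$, every real $s\in\mathcal S$, all followers that can generate $s$, and all initial states.

**Corollary 1.** A forecast that is exact on $\mathcal S$ and has $\kappa\rho<1$ is universal for $\mathcal S$. A universal forecast is exact on $\mathcal S$ and has $\kappa\rho\le1$.

*Proof.* Only the necessity of exactness remains. Fix $n\ge1$ and apply Lemma 3 with $\tilde H=z^{-n}\psi_0$ and $D=\eta$ from (9). This real agent generates every real scalar $s\in\mathcal S$. If its copies converge to $s$, then $Ls-s\to0$. Since $Ls-s\in\mathcal S$, it follows that $Ls=s$.

Let $\epsilon\to0$. The degree of $\psi_0$ is bounded, $\|\psi_0\|_\infty\le1$, and $\psi_0(\infty)\to1$ by Jensen's formula. Hence $\psi_0\to1$ and $L\to z^{-n}\Phi_n$. Therefore $z^{-n}\Phi_ns=s$. ∎

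**Corollary 2.** For $N=\infty$ and no leader, the following are equivalent.

1. $\kappa\le1$.
2. All identical agents reach consensus on all graphs with $\rho<1$.
3. All agents, identical or not, have bounded states and reach output consensus on all strongly connected graphs with positive diagonal.

*Proof.* Theorem 2(a) gives 1 ⇒ 2. Theorem 2(c), on the two-node graph with $w_{12}=w_{21}$ small, gives 2 ⇒ 1 and 3 ⇒ 1.

Assume 1. Let $\pi$ be the positive left Perron vector of $W$ and put $\|\eta\|_\pi^2=\sum_i\pi_i\|\eta_i\|^2$. Strict convexity gives $\|(W\otimes I)\eta\|_\pi\le\|\eta\|_\pi$. By strong connectivity and the positive diagonal, equality holds only if all $\eta_i$ coincide.

Let $\mathcal L=\operatorname{diag}(L_i)(W\otimes I)$. By (5) and the Schwarz lemma, $\|\mathcal L(z)\|_\pi\le1/|z|$ for $|z|\ge1$. So $(I-\mathcal L)^{-1}$, which is meromorphic across $\mathbb T$, has norm at most $|z|/(|z|-1)$ for $|z|>1$. Its finitely many poles on $\mathbb T$ are therefore simple.

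It follows that $y(k)$ is a finite sum $\sum\lambda^k\eta_\lambda$ with $|\lambda|=1$, plus an exponentially decaying term. Taking residues gives $\eta_\lambda=\mathcal L(\lambda)\eta_\lambda$. This forces equality above, so the blocks of each $\eta_\lambda$ coincide. The states are bounded because the outputs are bounded and each $F_i$ is Schur. ∎

*Remark 3.* Without a leader and with $1<\kappa<1/\rho$, identical agents agree, but their common trajectory may grow exponentially. With a leader, Theorem 2(b) fixes the common trajectory.

### B. Forecast Design for General Motions

**Theorem 3.** Let $\mathcal S=\mathcal S(\Lambda,d)$.

(a) If $d=0$, there is an exact forecast with $\kappa=1$.

(b) If $d\ge1$, every exact forecast has $\kappa>1$. For every $\epsilon>0$ there is one with $\kappa<1+\epsilon$.

(c) If $d\ge1$, an exact forecast whose filters $\Phi_n$ span a finite-dimensional space has $\kappa=\infty$.

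The forecasts constructed in (a) and (b) give finite-dimensional controllers (7).

By Corollary 1, every leader graph with $\rho<1$ thus has a universal forecast, and one forecast serves all these graphs if and only if $d=0$. Part (c) covers constant-velocity prediction, polynomial fits over a fixed window, and propagation of the state of any stable finite-dimensional observer, such as a steady-state Kalman filter. For $d\ge1$, none of them is universal on any leader graph with $\rho>0$.

The construction rests on the following lemma.

**Lemma 4.** Let $d\ge1$ and let $\tau_0,\dots,\tau_d\ge0$ be distinct. Let $\phi_j$ be real rational stable filters with
$$\|\phi_j\|_\infty\le1,\qquad\phi_j(\lambda)=\lambda,\qquad\phi_j'(\lambda)=-\tau_j\qquad(\lambda\in\Lambda).\tag{10}$$
Put $\beta_j=\prod_{l\ne j}(1+\tau_l)/(\tau_l-\tau_j)$. For every $\epsilon>0$ there are real polynomial filters $c_j$ such that $\Phi_n=\sum_jc_j\phi_j^n$ is exact on $\mathcal S$ and has $\kappa\le\sum_j|\beta_j|+\epsilon$.

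*Proof.* The function $\tilde c_j=\prod_{l\ne j}(z-\phi_l)/(\phi_j-\phi_l)$ is analytic near each $\lambda\in\Lambda$, with value $\beta_j$ there. Interpolate $\zeta\mapsto\zeta^n$ at the nodes $\phi_j(z)$ and evaluate at $\zeta=z$. The error $z^n-\sum_j\tilde c_j\phi_j^n$ equals $\prod_j(z-\phi_j)$ times a polynomial in $z,\phi_0,\dots,\phi_d$. It is therefore $O((z-\lambda)^{d+1})$.

Hermite interpolation gives a real polynomial filter $e_j$ that equals $\tilde c_j-\beta_j+O((z-\lambda)^{d+1})$ at every $\lambda\in\Lambda$. In particular, $e_j$ vanishes on $\Lambda$. Put
$$c_j=\beta_j+e_j\Big[1-\prod_{\lambda\in\Lambda}\Big(1-\Big(\frac{1+\lambda/z}2\Big)^m\Big)^d\Big].$$
Then $c_j-\tilde c_j=O((z-\lambda)^{d+1})$, so (2) holds. As $m\to\infty$, the bracket stays bounded on $\mathbb T$ and tends to zero locally uniformly on $\mathbb T\setminus\Lambda$. Hence $\|c_j-\beta_j\|_\infty\to0$, and Lemma 1(c) gives the bound. ∎

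*Proof of Theorem 3.* For $\tau\ge|\Lambda|-1$, define
$$E(z)=1+\frac1{1+\tau}\sum_{\lambda\in\Lambda}\frac\lambda{z-\lambda},\qquad\phi(z)=z\Big(1-\frac1{E(z)}\Big).\tag{11}$$
For $|z|\ge1$, each fraction $\lambda/(z-\lambda)$ has real part at least $-1/2$. So $\operatorname{Re}E\ge1/2$ and $|1-1/E|\le1$. Since $E(\infty)=1$, the function $\phi$ is a real stable filter with $\|\phi\|_\infty\le1$. Near $\lambda$ we have $\phi=z-(1+\tau)(z-\lambda)+O((z-\lambda)^2)$. Thus $\phi$ satisfies (10) with the parameter $\tau$.

(a) Take $\Phi_n=\phi^n$ and apply Lemma 1(b) and (c).

(b) By (2), $|\Phi_1((1+\delta)\lambda)|=1+\delta+O(\delta^2)$. Hence $\kappa\ge\|\Phi_1\|_\infty>1$. For the construction, use (11) with $\tau_j=|\Lambda|-1+jX$ in Lemma 4. As $X\to\infty$, we have $\beta_0\to1$ and $\beta_j\to0$ for $j\ge1$.

(c) By (2), $|\Phi_n'(\lambda)|=n$. On a finite-dimensional space, $|f'(\lambda)|$ is bounded by a multiple of $\|f\|_\infty$. So $\|\Phi_n\|_\infty\to\infty$, and Lemma 1(b) applies. ∎

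### C. The Critical Look-back for Polynomial Motions

By Theorem 3(c), a fixed window of history is not enough for $d\ge1$. Say that a forecast has *look-back $b$* if, for some constant $c$, each $\Phi_n$ is a polynomial filter of degree at most $bn+c$.

**Theorem 4.** Let $\Lambda=\{1\}$, $d\ge1$ and $b>0$. Over all exact forecasts with look-back $b$,
$$\inf\kappa=T_d(1+2/b).\tag{12}$$
Consequently, on a leader graph with $0<\rho<1$, a forecast with look-back $b$ that is universal for polynomials of degree at most $d$ exists if $b>b^*$ and does not exist if $b<b^*$, where
$$b^*=\Big[\sinh\Big(\frac{\operatorname{arcosh}(1/\rho)}{2d}\Big)\Big]^{-2}.\tag{13}$$
For $d=1$ this is $b^*=2\rho/(1-\rho)$. In general, $b^*\sim2d^2/(1-\rho)$ as $\rho\to1$.

The upper bound uses Chebyshev nodes, as in classical optimal extrapolation [16]. The classical lower bound concerns the sum of the absolute values of the coefficients of one filter, which need not be bounded by $\kappa$. We instead test the forecast on all time scales together, with the following kernel.

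**Lemma 5.** Let $a>0$ and $q(\xi)=T_d(1+2\xi/a)$. There is $\chi\in L^1(0,\infty)$ whose transform $\hat\chi(\xi)=\int_0^\infty\chi(\sigma)e^{\mathrm i\sigma\xi}d\sigma$ satisfies $|\hat\chi|\le1$ on $\mathbb R$ and $\operatorname{Re}\hat\chi=q$ on $[-a,0]$.

*Proof.* Let $J_d$ be the Bessel function. The function $J_d(t)/t$ is integrable on $(0,\infty)$, and by [17, §13.2],
$$d\int_0^\infty e^{-wt}J_d(t)\,\frac{dt}t=\big(\sqrt{w^2+1}-w\big)^d\qquad(\operatorname{Re}w>0).$$
This extends by continuity to $\operatorname{Re}w=0$. Take $\chi(\sigma)=d\,\mathrm i^{-d}e^{\mathrm ia\sigma/2}J_d(a\sigma/2)/\sigma$ and put $x=1+2\xi/a$. For $|x|\le1$ we get $\hat\chi=(x-\mathrm i\sqrt{1-x^2})^d$, which has modulus $1$ and real part $T_d(x)$. For $|x|>1$ we get $|\hat\chi|=(|x|-\sqrt{x^2-1})^d<1$. ∎

*Proof of Theorem 4. Lower bound.* Assume $\kappa<\infty$. Fix $a>b$ and take $q,\chi$ from Lemma 5. For real $t\ge0$, let $\Psi_t=\sum_l\Psi_{t,l}z^{-l}$ be the piecewise linear interpolation in $t$ of $\Psi_n=\Phi_{n+1}$. Then $\|\Psi_t\|_\infty\le\kappa$.

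The piecewise linear interpolant of $n\mapsto e^{\mathrm i\theta n}$ has the Fourier expansion
$$\sum_{l\in\mathbb Z}\Big(\frac{\sin(\theta/2+\pi l)}{\theta/2+\pi l}\Big)^2e^{\mathrm i(\theta+2\pi l)t}.$$
Its coefficients are nonnegative and sum to $1$. Combining this with (3) and $|\hat\chi|\le1$ gives
$$\Big|\int_0^\infty\chi(\sigma)\,\Psi_{\sigma/\omega}(z)\,d\sigma\Big|\le\kappa\qquad(\omega>0,\ z\in\mathbb T).\tag{14}$$

Next consider
$$I(t)=\int_0^\infty\chi(\sigma)\,\Psi_t(e^{\mathrm i\sigma/t})\,d\sigma=\sum_l\Psi_{t,l}\,\hat\chi(-l/t).$$
The coefficients $\Psi_{t,l}$ are real, and for large $t$ only indices $l\le at$ occur. So $\operatorname{Re}I(t)=\sum_l\Psi_{t,l}\,q(-l/t)$. Apply exactness to the polynomial signal $k\mapsto q(k/t)$. It shows that $\operatorname{Re}I(t)$ is a convex combination of $q((\lfloor t\rfloor+1)/t)$ and $q((\lfloor t\rfloor+2)/t)$. Hence $\operatorname{Re}I(t)\to q(1)$.

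Average over $\log t\in[0,X]$ and substitute $\omega=\sigma/t$:
$$\frac1X\int_1^{e^X}I(t)\,\frac{dt}t=\int_0^\infty\chi(\sigma)\,\frac1X\int_{\sigma e^{-X}}^{\sigma}\Psi_{\sigma/\omega}(e^{\mathrm i\omega})\,\frac{d\omega}\omega\,d\sigma.$$
Replace the inner range by $[e^{-X},1]$. The error is at most
$$2\kappa\int_0^\infty|\chi(\sigma)|\min\{1,|\log\sigma|/X\}\,d\sigma,$$
which tends to zero as $X\to\infty$. After the replacement, Fubini's theorem and (14) bound the right side in modulus by $\kappa$. The real part of the left side tends to $q(1)$. Thus $\kappa\ge T_d(1+2/a)$, and we let $a\downarrow b$.

*Upper bound.* Fix $0<a<b$ and an integer $m\ge b$. Put $q(\xi)=T_d(1+2\xi/a)$ and
$$\tau_j=a\sin^2\frac{j\pi}{2d},\qquad\phi_j=1-\frac{\tau_j}m+\frac{\tau_j}m\,z^{-m}\qquad(j=0,\dots,d).$$
These filters satisfy (10). The numbers $\beta_j$ of Lemma 4 are the Lagrange weights for extrapolating from the nodes $-\tau_j$ to the point $1$. They have sign $(-1)^j$, and $q(-\tau_j)=(-1)^j$. Hence $\sum_j|\beta_j|=q(1)$. Lemma 4 gives an exact forecast $\sum_jc_j\phi_j^n$ with $\kappa\le T_d(1+2/a)+\epsilon$.

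It remains to reduce the look-back from $m$ to $b$. The coefficients of $\phi_j^n$ form the law of a sum of $n$ independent variables, each in $[0,m]$ with mean at most $a$. By Hoeffding's inequality [18], the powers $z^{-l}$ with $l>bn+c$ have total weight at most
$$\exp\Big(-\frac{2((b-a)n+c)^2}{nm^2}\Big)\le e^{-\delta(n+c)},$$
where $\delta>0$ is independent of $n$ and $c\ge0$.

Replace each such power by its Taylor polynomial of degree $d$ in $1/z$ about $1$. Since $l\le mn$, that polynomial has norm $O(n^d)$. The replacement preserves (2). By Lemma 1(b), it changes $\kappa$ by $O(\sum_nn^de^{-\delta(n+c)})$, which is below $\epsilon$ for large $c$. The new filters have degree $bn+O(1)$ and are uniformly bounded on $\mathbb T$, so they also meet the growth condition of Definition 1. Letting $\epsilon\downarrow0$ and $a\uparrow b$ proves (12).

Finally, $T_d(1+2/b)$ decreases strictly in $b$ and equals $1/\rho$ at $b=b^*$. Corollary 1 gives the remaining statements. ∎

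*Remark 4.* For $d=1$ and integer $b$, Lemma 1(c) shows that the infimum $1+2/b$ is attained by the secant rule
$$(\Phi_ny)(k)=y(k)+\frac{y(k)-y(k-bn)}b.\tag{15}$$

## V. CASE STUDIES

Both examples can be checked by hand.

### A. Polynomial Motions

The three-agent graph of [1] has
$$W=\begin{bmatrix}0&1/2&1/2\\0&0&1\\1/2&1/2&0\end{bmatrix},\qquad\det(\mu I-W)=(\mu-1)\big(\mu+\tfrac12\big)^2.$$
Hence $\rho=1/2$. (The eigenvalues reported for this graph in [1] differ from these.)

Take delayed double integrators $(1-z^{-1})^2y=z^{-3}u$, with $Q=1$ and any fixed horizon $N\ge3$. As $R\to0$, the first input places $y(k+3)$ on its target, so $L_{(N)}\to z^{-3}\Phi_3$. With the constant-velocity forecast, the disagreement poles solve $z^4+2z-3/2=0$ in the limit. This equation has a root in $(-1.5,-1.4)$, so the network diverges for small $R$.

The rule (15) with $b=3$ is also exact on ramps, and it has $\kappa\rho=5/6$. For long horizons it gives consensus on this graph for every common model and all weights. The critical values (13) at $\rho=1/2$ are $b^*=2$ for ramps and $b^*=4+2\sqrt6\approx8.9$ for parabolas.

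### B. Periodic Motions

For signals of period two, the obvious forecast repeats the last observed period:
$$\Phi_n=\frac{1+z^{-1}}2+(-1)^n\,\frac{1-z^{-1}}2.$$
Averaging in $n$ shows that every measure in (3) has the atoms $(1\pm z^{-1})/2$ at $\pm1$. These two atoms alone satisfy (3). Hence
$$\kappa=\max_\omega\big(|\cos(\omega/2)|+|\sin(\omega/2)|\big)=\sqrt2,$$
and this forecast fails for some agent on every graph with $\rho>1/\sqrt2$.

The mirror rule $(\Phi_ny)(k)=y(k-n)$ is exact on the same signals and has $\kappa=1$. For period $m$, the same is true of $(\Phi_ny)(k)=y(k-(m-1)n)$.

## VI. CONCLUSIONS

For unconstrained linear agents with long horizons and scalar linear time-invariant forecasts, the product $\kappa\rho$ determines whether local optimization gives consensus for all agent models. This separates the design of the forecast from the dynamics and weights of the agents. Current outputs suffice to follow polynomial and sinusoidal leaders that the agents can generate, and for polynomials the critical look-back is (13). The boundary case $\kappa\rho=1$ on a fixed graph is not decided here. Constraints, switching graphs, and nonlinear or matrix-valued forecasts are not treated.

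## REFERENCES

[1] H. Li and W. Yan, "Receding horizon control based consensus scheme in general linear multi-agent systems," arXiv:1406.6167, 2014.

[2] G. Ferrari-Trecate, L. Galbusera, M. P. E. Marciandi, and R. Scattolini, "Model predictive control schemes for consensus in multi-agent systems with single- and double-integrator dynamics," *IEEE Trans. Autom. Control*, vol. 54, pp. 2560–2572, 2009.

[3] H. Li, Y. Shi, and W. Yan, "On neighbor information utilization in distributed receding horizon control for consensus-seeking," *IEEE Trans. Cybern.*, vol. 46, 2016.

[4] J. Jiao, H. L. Trentelman, and M. K. Camlibel, "Distributed linear quadratic optimal control: Compute locally and act globally," arXiv:1902.11244, 2019.

[5] W. B. Dunbar and R. M. Murray, "Distributed receding horizon control for multi-vehicle formation stabilization," *Automatica*, vol. 42, pp. 549–558, 2006.

[6] J. Zhan, Z.-P. Jiang, Y. Wang, and X. Li, "Distributed model predictive consensus with self-triggered mechanism in general linear multi-agent systems," MERL Tech. Rep. TR2018-182, 2018.

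[7] S. Han, B. Hou, and C. J. Ong, "Output consensus on periodic references for constrained multi-agent systems under a switching network," arXiv:2601.03767, 2026.

[8] H. Li, W. Yan, Y. Shi, and F. Liu, "Receding horizon consensus of general linear multi-agent systems with input constraints: An inverse optimality approach," arXiv:1601.07972, 2016.

[9] N. Bai, T. Liu, Q. Wang, and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180, 2026.

[10] J.-M. Grandmont, "Expectations formation and stability of large socioeconomic systems," *Econometrica*, vol. 66, pp. 741–781, 1998.

[11] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[12] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, pp. 1068–1074, 2011.

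[13] J. A. Cima, A. L. Matheson, and W. T. Ross, *The Cauchy Transform*. American Mathematical Society, 2006.

[14] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979, ch. 4 (stated in dual form).

[15] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[16] P. G. Hoel and A. Levine, "Optimal spacing and weighting in polynomial prediction," *Ann. Math. Statist.*, vol. 35, pp. 1553–1560, 1964.

[17] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
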